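# THREE CUMULANTS DETERMINE THE ORDER OF THE CERTIFIABLE RETIMING BUDGET FOR RAPIDLY MIXING SPIKE STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A retiming attack moves spikes without changing their number. Partition-based certificates against such attacks retain only event counts once the total displacement budget reaches the time horizon. We ask which timing information *any* classifier can retain at larger budgets. We consider two distinct stationary sources on a fixed number of possibly correlated lines, with positive rates, nonsingular count covariance, and faster-than-polynomial strong mixing. The input consists of the first $K$ spikes of each line, so counts carry no label information. As $K\to\infty$, the critical budget has order $K^2$, $K^{3/2}$, or $K\sqrt{\log K}$ when the sources first differ in their first, second, or third cumulant rate. If these three rates agree, it has order $K$, whatever other differences the sources have. Below the critical order, a deterministic certificate attains accuracy tending to one. Above it, no classifier asymptotically beats chance. For one line in the third-cumulant regime, we prove a sharp threshold with an explicit constant. The main tool couples a dependent source to a random walk with the same three cumulant rates, at bounded expected error per time step.

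## 1 INTRODUCTION

Spiking networks are attractive because they can use spike timing. This also exposes them to attacks that move spikes while preserving every event count (Yu et al., 2026). Temporal quotient smoothing certifies predictions against a budget $B$ on total displacement (Anonymous, 2027). Its kernels can be optimized exactly at small budgets. On a horizon of $T$ bins with $B\ge T-1$, however, it certifies only labels determined by counts. That work closes by asking for certificates that retain timing information at damaging budgets on natural event data.

Behind this challenge lies a question that kernel design cannot settle: which timing information is protectable at all? A certificate may fail because it is conservative, or because an attacker can turn one class into another. Sources may differ in refractoriness, bursts, oscillations, repeated motifs, or synchrony of any order. One might expect infinitely many such features to resist a large displacement per spike.

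In this paper, we prove a **three-cumulant law** for stationary, rapidly mixing, nondegenerate streams on a fixed number of lines. Two such sources can be reliably distinguished under some diverging budget *per spike* if and only if they differ in their rates, their long-run count covariances, or their long-run third count cumulants. The third cumulant is the borderline case. Each time scale contributes a bounded margin per spike, and the scales combine to give a margin of order $\sqrt{\log K}$.

**Contributions.** For these sources, as $K\to\infty$: 1) We determine the critical order of the budget for every pair of sources, over all classifiers (Theorem 2). 2) For one line, we find the exact threshold in the third-cumulant regime (Theorem 3). 3) We prove a bounded-cost coupling theorem that removes all temporal dependence beyond three cumulant rates (Theorem 4). No Markov, renewal, or lattice condition is needed.

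## 2 RELATED WORK

**Spike timing robustness and certification.** We use the total-displacement threat model of Yu et al. (2026), in the form given by Anonymous (2027). The latter adapts splitting-noise smoothing (Levine & Feizi, 2021) and minimizes transport over temporal partitions. Our objective is robust accuracy itself, and the converse applies to every classifier. Chowdhury et al. (2026) bound the timestamp sensitivity of temporal encoders, and Dipu et al. (2026) study attacks invisible to particular event representations. The link between robust accuracy and couplings is due to Bhagoji et al. (2019) and Pydi & Jog (2020). Lipschitz margin certificates are standard (Tsuzuku et al., 2018).

**Strong approximation.** Komlós et al. (1975) couple a random walk having exponential moments to Brownian motion with uniform error $O(\log T)$, an order that cannot be improved in general. Extensions to dependent sequences include Berkes et al. (2014), Merlevède & Rio (2015), and arXiv:2612.25775. Summing a logarithmic uniform error over time gives $T\log T$, which cannot distinguish our last two regimes. Bounded coupling error at a single time is known for independent sums (Rio, 2009). Theorem 4 gives bounded average error along the whole path of a dependent sequence. Its local step uses the Lindeberg method for mixing sequences (Rio, 1995).

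**Flows and multiscale dual functions.** Stopped multiscale Lipschitz functions originate in the matching lower bound of Ajtai et al. (1984). Ambrosio et al. (2019) obtain sharp matching constants by linearizing transport. The role of the degree of a local observable is familiar from conservative particle systems (Sethuraman & Xu, 1996; Gonçalves & Jara, 2014). The bounded martingale in our certificate comes from the maximal-variation problem of Mertens & Zamir (1977).

## 3 PROBLEM SETUP

### 3.1 Inputs and displacement

An input $x$ has $L$ lines, each with $K$ spikes at positive integer times $a_{\ell,1}<\dots<a_{\ell,K}$. Let $n^x(t)\in\mathbb Z^L$ count its spikes up to time $t$. The total displacement between two inputs is

$$d(x,x')=\sum_{\ell,k}|a_{\ell,k}-a'_{\ell,k}|=\sum_{t\ge1}\|n^x(t)-n^{x'}(t)\|_1.\tag{1}$$

For paths in $\mathbb R^L$, write $\rho_T(S,S')=\sum_{t=1}^T\|S_t-S'_t\|_1$.

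### 3.2 Sources and cumulant rates

A *source* is the law of a stationary process $X_t\in\{0,1\}^L$. Its mixing coefficient $\alpha(n)$ is the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over events $E$ determined by times at most $0$ and $E'$ determined by times at least $n$. The source is *rapidly mixing* if $\alpha(n)=O(n^{-p})$ for every $p$. Examples include all stationary hidden Markov models with a finite, irreducible, aperiodic state chain.

Put $\kappa_1=\mathbb EX_1$, $Y_t=X_t-\kappa_1$, and $S_n=Y_1+\dots+Y_n$. The second and third *cumulant rates* are

$$\kappa_2=\lim_{n\to\infty}\frac{\mathbb ES_n^{\otimes2}}n,\qquad \kappa_3=\lim_{n\to\infty}\frac{\mathbb ES_n^{\otimes3}}n.\tag{2}$$

These limits exist under rapid mixing (Appendix A.1). A source is *admissible* if it is rapidly mixing, every entry of $\kappa_1$ is positive, and $\kappa_2$ is positive definite.

A *sample* consists of the first $K$ spikes on each line. It fits in $O(K)$ bins with probability tending to one. Throughout, $L$ and the sources are fixed, and constants may depend on them.

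### 3.3 Robust accuracy and certificates

Draw a label uniformly from $\{0,1\}$, then a sample from the corresponding source $P$ or $P'$. A deterministic classifier is *robustly correct* at $x$ if it returns that label at every input within distance $B$ of $x$. Let $\mathrm{Acc}_K(B)$ be the supremum of this probability over all classifiers, including smoothed ones. Budgets are nonnegative integers.

**Lemma 1** (Margins and couplings)**.** *(a) If $F$ is 1-Lipschitz for $d$ and $|F(x)-\tau|>B$, then the classifier $\mathbf 1[F>\tau]$ is constant on the radius-$B$ ball around $x$. (b) Every coupling of samples $x\sim P$ and $x'\sim P'$ satisfies*

$$\mathrm{Acc}_K(B)\le\tfrac12+\tfrac12\Pr[d(x,x')>2B].$$

Part (a) is immediate. For (b), two inputs are joined by $d(x,x')$ valid unit moves (Anonymous, 2027, Appendix A.2). If $d(x,x')\le2B$, their balls intersect, so a classifier cannot be robustly correct at both.

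## 4 THE THREE-CUMULANT LAW

### 4.1 Critical budgets

**Table 1:** Critical orders for two distinct admissible sources.

| Lowest cumulant rate that differs | Critical order $b_K$ |
|---|---|
| First | $K^2$ |
| Second | $K^{3/2}$ |
| Third | $K\sqrt{\log K}$ |
| None of the first three | $K$ |

**Theorem 2** (Three-cumulant law)**.** *Let $P\ne P'$ be admissible sources on $L$ lines, and take $b_K$ from Table 1. As $K\to\infty$,*

$$\mathrm{Acc}_K(B_K)\longrightarrow\begin{cases}1,&B_K/b_K\to0,\\[2pt] \tfrac12,&B_K/b_K\to\infty.\end{cases}$$

*In the first case, the certificate of Lemma 1(a) attains certified accuracy tending to one. In particular, accuracy tends to one for some budgets with $B_K/K\to\infty$ if and only if $(\kappa_1,\kappa_2,\kappa_3)\ne(\kappa'_1,\kappa'_2,\kappa'_3)$.*

For example, compare independent fair bits with a source whose bins are independent uniform patterns of even parity. Either source is easy to recognize without an attack. On three lines, the critical order is $K\sqrt{\log K}$. On four lines, it is $K$. Pure triplet synchrony can therefore withstand a diverging displacement per spike, while pure quadruplet synchrony cannot.

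The first three regimes lie beyond the boundary-subset certificate of Anonymous (2027). On a horizon $T=O(K)$ with $B\ge T-1$, that certificate requires the certified label to win the empty-cut vote. This vote depends only on counts, which are identical here. Its certified accuracy is thus at most one half.

### 4.2 A sharp threshold

**Theorem 3** (Exact third-cumulant threshold)**.** *Let $P,P'$ be admissible one-line sources with $\kappa_1=\kappa_1'$, $\kappa_2=\kappa_2'$, and $\kappa_3\ne\kappa_3'$. Define*

$$B_K^*=\frac{3^{1/4}}{12\pi}\,\frac{|\kappa_3-\kappa_3'|}{\kappa_1\kappa_2}\,K\sqrt{\log K}.\tag{3}$$

*Fix $\varepsilon\in(0,1)$. If $B_K\le(1-\varepsilon)B_K^*$, the certificate of Lemma 1(a) attains certified accuracy tending to one. If $B_K\ge(1+\varepsilon)B_K^*$, then $\mathrm{Acc}_K(B_K)\to1/2$.*

Appendix A.7 derives both theorems from the three results of the next section.

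## 5 ATTACK COUPLINGS AND MATCHING CERTIFICATES

### 5.1 Removing dependence at bounded cost

A *matched walk* for $(\kappa_2,\kappa_3)$ is a random walk whose i.i.d. steps are centered, have covariance $\kappa_2$ and third moment tensor $\kappa_3$, and have all moments finite. We also require each step to contain an independent $\mathcal N(0,\kappa_2/2)$ summand. Matched walks exist whenever $\kappa_2$ is positive definite (Appendix A.1).

**Theorem 4** (Bounded-cost reduction)**.** *Let $(Y_t)$ be a bounded, centered, stationary, rapidly mixing process in $\mathbb R^L$ with positive definite $\kappa_2$. Let $Z$ be a matched walk for its cumulant rates. There is a constant $C$ such that, for every $T$, some coupling satisfies*

$$\mathbb E\,\rho_T(S,Z)\le CT.\tag{4}$$

The proof replaces the source by the walk one step at a time. At scale $m$, a Lipschitz test varies by about $m^{3/2}$. Agreement of three cumulants makes one replacement visible at that scale only to order about $m^{-2}$. The product is summable over dyadic scales (Appendices A.2–A.3).

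### 5.2 Changing the third cumulant

For scalar walks with common variance $\kappa_2$, put

$$\Psi_T=\frac{3^{1/4}}{6\pi}\,\frac{|\kappa_3-\kappa_3'|}{\kappa_2}\,T\sqrt{\log T}.\tag{5}$$

**Proposition 5** (Attack coupling)**.** *Let $Z,Z'$ be matched walks in $\mathbb R^L$ with the same positive definite $\kappa_2$ and with $\kappa_3\ne\kappa_3'$. There are couplings with*

$$\mathbb E\min\{\rho_T(Z,Z'),\,T\log T\}=O(T\sqrt{\log T}).$$

*For $L=1$, the left side can be made at most $(1+o(1))\Psi_T$.*

A change in the third cumulant acts like three marked steps. Exchanging adjacent steps spreads the marks apart, and each exchange changes only one path coordinate. The relative positions of the marks form a planar network whose resistance grows logarithmically. The cost is governed by the square root of that resistance (Appendix A.4).

### 5.3 A multiscale certificate

**Proposition 6** (Lipschitz score)**.** *Let $Z,Z'$ be scalar matched walks with the same $\kappa_2>0$ and with $\kappa_3<\kappa_3'$. For every $\varepsilon\in(0,1)$, there are functions $F_T$, 1-Lipschitz for $\rho_T$, and numbers $\tau_T$ such that, with probability tending to one,*

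$$F_T(Z)\le\tau_T-(1-\varepsilon)\Psi_T/2,\qquad F_T(Z')\ge\tau_T+(1-\varepsilon)\Psi_T/2.$$

The score adds truncated cubic statistics over a tree of time blocks. Its derivative with respect to one path coordinate is approximately a martingale indexed by scale. Adaptive weights keep this martingale within $1+o(1)$ on every input. The construction attains the constant of Proposition 5 (Appendices A.5–A.6).

Taking one walk to be Gaussian gives a consequence for strong approximation. Under the hypotheses of Theorem 4, the time-averaged error against Brownian motion can be bounded in expectation when $\kappa_3=0$. Otherwise, its optimal order in probability is $\sqrt{\log T}$.

## 6 LIMITATIONS

The results are asymptotic and assume stationarity, rapid mixing, nondegeneracy, and a fixed number of lines. They do not describe ten-bin benchmarks with thousands of lines, and we report no experiments. The $O(K)$ terms may dominate (3) at practical lengths. The exact constant is proved only for one line. Our certificates apply to purpose-built scores rather than a given trained network. Per-spike jitter and tamper-count budgets are not treated.

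## 7 CONCLUSION

For admissible event streams, three cumulant rates determine the order of the retiming budget that can be certified. All other temporal structure can be changed at bounded displacement per spike, with probability as close to one as desired. For one line, an attack coupling and a deterministic certificate meet at the exact third-cumulant threshold. Sharp constants for correlated lines, and analogues for nonstationary streams, remain open.

## A PROOF DETAILS

Sections A.1–A.3 prove Theorem 4. Section A.4 constructs the attack, Sections A.5–A.6 construct the certificate, and Section A.7 combines them. We use Kantorovich–Rubinstein duality: the least expected distance over couplings equals the supremum of the difference of expectations over 1-Lipschitz functions. A dot between tensors denotes full contraction.

### A.1 Cumulant rates and matched walks

We use the standard inequality $|\mathrm{Cov}(U,V)|\le4\alpha(n)\|U\|_\infty\|V\|_\infty$ for past and future variables separated by $n$ steps.

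For $k=2,3$, the difference $\mathbb ES_{n+1}^{\otimes k}-\mathbb ES_n^{\otimes k}$ sums $\mathbb E[Y_{t_1}\otimes\dots\otimes Y_{t_k}]$ over tuples in $[1,n+1]$ with maximum $n+1$. In a tuple of diameter $D>0$, one centered extreme factor is at least $D/2$ away from the others. Its term is therefore $O(\alpha(\lceil D/2\rceil))$. By stationarity, the limits (2) exist and

$$\mathbb ES_{n+1}^{\otimes k}-\mathbb ES_n^{\otimes k}=\kappa_k+O(n^{-p})\quad\text{for every }p.\tag{6}$$

To construct a matched walk, use polarization to write $\kappa_3=\sum_a c_av_a^{\otimes3}$. A centered two-point variable can have any positive variance and any third moment. Choose independent such variables $\xi_a$ with third moments $c_a$, and with variances so small that $\sum_a\xi_av_a$ has covariance at most $\kappa_2/2$. Add an independent centered Gaussian to bring the covariance to $\kappa_2$.

Bounded, centered, stationary, rapidly mixing sequences satisfy $\|S_n\|_{L^p}\le C_p\sqrt n$ for every $p$ (Yokoyama, 1980). The same holds for sums of independent centered steps with uniformly bounded moments of each order. Thus every increment sequence $z$ used below satisfies

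$$\Big\|\sum_{t\in I}z_t\Big\|_{L^p}\le C_p|I|^{1/2}\quad\text{for all intervals }I.\tag{7}$$

### A.2 Decomposing a Lipschitz test by scale

Let $F$ be 1-Lipschitz for $\rho_T$, with $F(0)=0$ and $T\ge8$. Regard it as a function of infinitely many increments, of which only the first $T$ matter. Fix $i\le T$ and put $\delta=1/20$. Let $m$ range over $8,16,\dots,m_*$, where $m_*$ is the least power of two that is at least $T$. Write $I_m=(i-m,i+m]\cap\mathbb Z_{\ge1}$.

**Lemma 7** (Scale decomposition)**.** *We can write $F=H_*+\sum_mH_m$, where $|H_m|\le m^{3/2+\delta}$ and $H_m$ depends on the increments in $I_m$ only through their sum. Under (7), $\|H_*\|_{L^2}\le C$, uniformly in $F,i,T$.*

*Proof.* Let $\Pi_m$ replace the increments in $I_m$ by their average. Set $\widetilde H_m=F\circ\Pi_m-F\circ\Pi_{2m}$ for $m<m_*$, and $\widetilde H_{m_*}=F\circ\Pi_{m_*}$. These functions have the required dependence because $\Pi_{2m}\Pi_m=\Pi_{2m}$.

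Let $O_m$ be the largest norm of an increment sum over a subinterval of $I_{2m}$. The two interpolated paths agree outside $I_{2m}$ and differ by at most $2O_m$ inside it. Hence $|\widetilde H_m|\le CmO_m$. For $m=m_*$, the same bound follows by comparison with the zero path. Also, $|F-F\circ\Pi_8|\le CO_8$.

Define $H_m$ by clipping $\widetilde H_m$ at $\pm m^{3/2+\delta}$. By (7), $\|O_m\|_{L^p}\le C_pm^{1/2+2/p}$. Taking $p$ large gives $\|\widetilde H_m-H_m\|_{L^2}\le C/m$, which is summable over dyadic $m$. □

Suppose at least $m/2$ increments in $I_m$ contain $\mathcal N(0,\kappa_2/2)$ summands independent of everything else. Averaging $H_m$ over them gives a smooth function $h$ of the remaining sum. Differentiating the Gaussian density yields

$$\|\nabla^kh\|_\infty\le Cm^{(3-k)/2+\delta},\qquad 0\le k\le4.\tag{8}$$

### A.3 Bounded-cost reduction

**Lemma 8** (One dependent step)**.** *Let $q\ge1$, $j\le i-3q-1$, and $V=\sum_{j<t<i}Y_t$. Let $h$ be a random smooth function determined by $(Y_t)_{t\le j}$, with $\|\nabla^kh\|_\infty\le A_k$. For every $p$,*

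$$\mathbb E[h(V+Y_i)-h(V)]=\tfrac12\kappa_2\cdot\mathbb E\nabla^2h(V)+\tfrac16\kappa_3\cdot\mathbb E\nabla^3h(V)+O\big(q^4A_4+q^{-p}(A_1+A_2+A_3)\big).$$

*Proof.* Write $\approx$ for equality up to the stated error. For $k=1,2,3$, put

$$\beta_k=\sum_{i-kq\le t<i-(k-1)q}Y_t,\qquad V_k=V-\beta_1-\dots-\beta_k,\qquad \Delta_k=(\beta_1+Y_i)^{\otimes k}-\beta_1^{\otimes k}.$$

Taylor expansion at $V_1$ gives

$$\mathbb E[h(V+Y_i)-h(V)]\approx\sum_{k=1}^3\frac1{k!}\mathbb E[\nabla^kh(V_1)\cdot\Delta_k].$$

Each factorization below is between variables separated by at least $q$ steps.

For $k=1$, the variable $\Delta_1=Y_i$ is centered and separated from $(h,V_1)$, so the term is $\approx0$.

For $k=3$, replace $V_1$ by $V_2$, factor, and replace $V_2$ by $V$. The expectation is $\approx\mathbb E\Delta_3\cdot\mathbb E\nabla^3h(V)$.

For $k=2$, put $\bar\Delta=\Delta_2-\mathbb E\Delta_2$. Expanding at $V_2$ and then factoring gives

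$$\begin{aligned}\mathbb E[\nabla^2h(V_1)\cdot\bar\Delta]&\approx\mathbb E[\nabla^2h(V_2)\cdot\bar\Delta]+\mathbb E[\nabla^3h(V_3)\cdot(\bar\Delta\otimes\beta_2)]\\&\approx\mathbb E[\Delta_2\otimes\beta_2]\cdot\mathbb E\nabla^3h(V).\end{aligned}$$

Moreover, $\mathbb E[\nabla^2h(V)-\nabla^2h(V_1)]\approx\mathbb E[\nabla^3h(V_2)\beta_1]\approx0$.

The coefficients of $\mathbb E\nabla^2h(V)$ and $\mathbb E\nabla^3h(V)$ are therefore $\frac12\mathbb E\Delta_2$ and $\frac16\mathbb E[\Delta_3+3\Delta_2\otimes\beta_2]$. Equation (6) identifies the first. After symmetrization,

$$\Delta_3+3\Delta_2\otimes\beta_2=(\beta_1+\beta_2+Y_i)^{\otimes3}-(\beta_1+\beta_2)^{\otimes3}-3Y_i\otimes\beta_2^{\otimes2}.$$

The last term has expectation $O(q^2\alpha(q))$, so (6) identifies the second. □

*Proof of Theorem 4.* Take the steps $\zeta_t$ of $Z$ independent of $Y$, and let $F$ be as in Section A.2. Then $\mathbb EF(S)-\mathbb EF(Z)=\sum_{i\le T}e_i$, where

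$$e_i=\mathbb EF(Y_1,\dots,Y_i,\zeta_{i+1},\dots)-\mathbb EF(Y_1,\dots,Y_{i-1},\zeta_i,\dots).$$

Apply Lemma 7 at $i$. The term $H_*$ contributes $O(1)$. Average $H_m$ over all $\zeta_t$ with $t>i$. Its contribution becomes $\mathbb E[h(V+Y_i)-h(V+\zeta_i)]$, where $h$ and $V$ are as in Lemma 8 with $j=\max(i-m,0)$, and $h$ satisfies (8).

Suppose $i>T^\delta$, and set $q=\lfloor m^\delta/8\rfloor$. The boundedly many scales with $q=0$ contribute $O(1)$. At the others, $3q<\min(i,m)$ because $m\le2T$, so Lemma 8 applies. Taylor's formula gives the same expansion for the independent step $\zeta_i$. The main terms cancel, leaving $O(m^{-1/2+5\delta})=O(m^{-1/4})$. Summing over scales gives $|e_i|\le C$.

Suppose $i\le T^\delta$. The scales $m<i$ contribute $O(i^2)$. For $m\ge i$, the function $h$ is deterministic, and both arguments are centered with second moments $O(i)$. Expansion at zero bounds the contribution by $Cim^{1/2+\delta}$. These indices contribute $O(T^{1/2+3\delta})$ in total.

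Thus $|\mathbb EF(S)-\mathbb EF(Z)|\le CT$, and duality gives the coupling. □

### A.4 The attack coupling

*Proof of Proposition 5.* Write the steps as $\kappa_2^{1/2}\eta_t$, and let $\mu,\nu$ be the two laws of $\eta_t$. Regard $\Theta=\int\eta^{\otimes3}\,d(\nu-\mu)$ as a symmetric trilinear form. Let $\mathbb E_s$ refer to i.i.d. steps with law $\mu_s=(1-s)\mu+s\nu$. Every $\mu_s$ is centered, has identity covariance, and retains the common Gaussian summand.

Let $F$ be 1-Lipschitz for the metric $\min(\rho_T,T\log T)$, with $F(0)=0$. In particular, $|F|\le T\log T$. For $1\le x_1<x_2<x_3$, put

$$\Theta_x=\Theta(\eta_{x_1},\eta_{x_2},\eta_{x_3}),\qquad c(x)=\mathbb E_s[F\Theta_x].$$

The variables $\Theta_x$ are orthogonal, and $c(x)=0$ if $x_3>T$.

**Reduction to three marks.** We claim that

$$\frac{d}{ds}\mathbb E_sF=\frac16\sum_{i=1}^Tc(i,i+1,i+2)+O(T).\tag{9}$$

The derivative is the sum over $i$ of the integral of $F$ with the law at site $i$ replaced by $\nu-\mu$. The signed measure

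$$(\nu-\mu)\otimes\mu_s\otimes\mu_s-\tfrac16\Theta(\eta_1,\eta_2,\eta_3)\,\mu_s^{\otimes3}$$

annihilates every polynomial of degree at most three in $\eta_1+\eta_2+\eta_3$. Place it at sites $i,i+1,i+2$ and apply Lemma 7. The term $H_*$ contributes $O(1)$ by Cauchy–Schwarz. By (8) and Taylor's formula, $H_m$ contributes $O(m^{-1/2+\delta})$. This proves (9).

**A planar flow.** Consider increasing integer triples, with edges $(x,x+e_p)$ whenever both ends are increasing. Write $\operatorname{diam}x=x_3-x_1$. The map

$$x\mapsto(x_2-x_1-1)+(x_3-x_2-1)e^{\mathrm i\pi/3}$$

identifies this graph, modulo translations, with the unit triangular lattice in the wedge $0\le\arg z\le\pi/3$. Consecutive triples map to the apex.

Give each triangular face the value $(3/\pi)\arg(\text{centroid})$. Give the exterior the value zero along the lower side and one along the upper side. Define the current through a directed edge as its left value minus its right value. Outgoing currents telescope around a vertex. Their sum is one at the apex and zero elsewhere. Lifting gives a translation-invariant flow $J$ with

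$$\operatorname{div}J(x)=\mathbf 1[x\text{ is consecutive}],\qquad |J(x,x+e_p)|\le C/\operatorname{diam}x.$$

Adjacent centroids are $1/\sqrt3$ apart. An interior edge at distance $D$ from the apex, making angle $\vartheta$ with the radial direction, therefore has current $\sqrt3\cos\vartheta/(\pi D)+O(D^{-2})$. Each of the three edge directions has density $2/\sqrt3$, and their squared cosines sum to $3/2$. Boundary edges have bounded total squared current. The sum of squared currents within distance $r$ is thus

$$\frac3{\pi^2}\cdot\frac2{\sqrt3}\cdot\frac32\cdot\frac\pi3\log r+O(1)=\frac{\sqrt3}{\pi}\log r+O(1).\tag{10}$$

**Truncation.** Set $r=\lceil\sqrt T\log T\rceil$. Multiply $J(x,x+e_p)$ by $\min\{1,(2-\operatorname{diam}x/r)_+\}$, and delete edges with $x_1\le0$. Call the result $\widetilde J$. On positive triples,

$$\mathbf 1[x\text{ is consecutive}]=\operatorname{div}\widetilde J(x)+b_0(x)+b_1(x).$$

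Both errors vanish when $\operatorname{diam}x>3r$. The cutoff error satisfies $|b_0|\le Cr^{-2}$. The deletion error $b_1$ is supported on $x_1=1$ and satisfies $|b_1(x)|\le C/\operatorname{diam}x$.

Only $O(Tr^2)$ triples contribute to the first error, so orthogonality gives

$$\Big|\sum_xb_0(x)c(x)\Big|\le C(T\log T)\sqrt T/r=O(T).$$

For the second, $\sum b_1^2=O(\log T)$ and $\sum|b_1|=O(r)$. Apply Lemma 7 at $i=1$. By Cauchy–Schwarz, $H_*$ and the scales $m\le4r$ contribute $O(r^{3/2+\delta}\sqrt{\log T})=o(T)$. At larger scales, every relevant triple lies in $I_m$. Since $\Theta_x$ is orthogonal to all quadratic polynomials, (8) gives $|\mathbb E_s[H_m\Theta_x]|\le Cm^\delta$. These scales contribute $O(rT^\delta)=o(T)$.

**Exchanging adjacent steps.** Sum by parts, and group edges according to the mark that moves from $k$ to $k+1$:

$$\sum_xc(x)\operatorname{div}\widetilde J(x)=\sum_{k=1}^T\mathbb E_s[F\,(\eta_k-\eta_{k+1})\cdot Q_k],\qquad Q_k=\sum_{j<l}a_k(j,l)\,\Theta(\cdot,\eta_j,\eta_l).$$

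Here $a_k(j,l)$ is the truncated current on the edge whose other marks are $j,l\notin\{k,k+1\}$. Each edge of the wedge occurs at most once for a given $k$. By (10),

$$\sum_{j<l}a_k(j,l)^2\le\frac{\sqrt3}{\pi}\log r+O(1),\qquad |a_k(j,l)|\le\frac C{\max(|j-k|,|l-k|)}.\tag{11}$$

Exchanging $\eta_k$ and $\eta_{k+1}$ preserves the law and $Q_k$, and changes only the $k$th path coordinate. The $k$th term is therefore bounded in absolute value by

$$\tfrac12\mathbb E_s\Big[\|\kappa_2^{1/2}(\eta_k-\eta_{k+1})\|_1\,|(\eta_k-\eta_{k+1})\cdot Q_k|\Big].\tag{12}$$

This is $O(\sqrt{\log T})$ by (11). Integrating (9) and applying duality proves the general bound.

**The scalar constant.** For $L=1$, expression (12) equals $\sqrt{\kappa_2}\,\mathbb E_s|Q_k|$. We use the central limit theorem of de Jong (1987) in the following form. A quadratic form with symmetric, zero-diagonal matrix in i.i.d. standardized variables having finite fourth moment is asymptotically normal if the ratio of operator norm to Frobenius norm tends to zero.

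For $k>3r$, the variables $Q_k$ have a common law, and the first bound in (11) is an equality up to $O(1)$. The second bound and Schur's test with weights $|j-k|^{-1/2}$ give a bounded operator norm. The theorem and uniform integrability therefore give, for each $s$,

$$\mathbb E_s|Q_k|\sim|\Theta|\sqrt{\frac2\pi}\sqrt{\frac{\sqrt3}\pi\log r}\sim|\Theta|\frac{3^{1/4}}\pi\sqrt{\log T}.$$

The indices $k\le3r$ contribute $o(T)$. Integrate (9) by dominated convergence and substitute $|\Theta|=|\kappa_3-\kappa_3'|/\kappa_2^{3/2}$. The resulting bound is $(1+o(1))\Psi_T$, uniformly in $F$. □

### A.5 Two ingredients for the score

Let $W$ be standard Brownian motion. For an integer $R\ge2$, put $\bar W_c=\int_{c-1}^cW_t\,dt$ for $1\le c\le R$. On functions of $y\in\mathbb R^R$, define

$$\mathcal D_t=\sum_c\min\{1,(c-t)_+\}\,\partial_c.$$

The *gain* and *energy* of a function $G$ are

$$g=\frac1R\int_0^R\mathbb E\,\mathcal D_t^3G(\bar W)\,dt,\qquad v=\frac1R\sum_c\mathbb E(\partial_cG(\bar W))^2.$$

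**Lemma 9** (Block statistic)**.** *For every $\varepsilon>0$, there are $R$ and a smooth compactly supported function $G$ of the differences $y_{c+1}-y_c$ such that $g>0$ and $g^2/v\ge(1-\varepsilon)(\sqrt3/\pi)\log R$.*

*Proof.* Choose a nonnegative $\chi\in C_c^\infty(0,1)$ with $(\int\chi)^2>(1-\varepsilon)\int\chi^2$. Choose a smooth cutoff $\psi$ that equals one near zero and vanishes beyond half the distance from $\operatorname{supp}\chi$ to $\{0,1\}$. For $t\in[0,R]^3$, let $\bar t$ be its coordinate average and $r$ its distance from the diagonal. Set

$$A^\circ(t)=\chi(\bar t/R)\,\psi(r/R)\log\frac R{\sqrt{1+r^2}}.$$

This symmetric function vanishes on the boundary of the cube. Its Hessian is $O((1+r)^{-2})$. Its trilinear interpolant $A$ on the integer grid therefore satisfies $|A-A^\circ|=O(1)$ and $|\nabla A-\nabla A^\circ|=O((1+r)^{-2})$. Integration with volume element $2\pi\sqrt3\,r\,dr\,d\bar t$ gives

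$$\int_0^RA(t,t,t)\,dt=R\log R\int\chi+O(R),\qquad \int|\nabla A|^2=2\pi\sqrt3\,R\log R\int\chi^2+O(R).$$

Each difference $\bar W_{c+1}-\bar W_c$ is the Wiener integral of the unit tent centered at $c$, and $A$ is a linear combination of products of these tents. Hence the triple Wiener–Itô integral $I_3(A)$ is a cubic polynomial $G_0$ in the differences. Differentiation gives

$$\mathcal D_t^3G_0=6A(t,t,t),\qquad \partial_cG_0=-3I_2\big(\partial_1A(t,\cdot,\cdot)\big)\quad\text{for }c-1<t<c.$$

By the Itô isometry and symmetry, $g=(6/R)\int A(t,t,t)\,dt$ and $v=(6/R)\int|\nabla A|^2$. The required inequality is therefore strict for large $R$.

Finally, multiply $G_0$ by a smooth cutoff of increasing radius in the differences. Dominated convergence shows that $g$ and $v$ converge to their untruncated values. □

**Lemma 10** (Bounded control)**.** *For every $\varepsilon>0$, there is a smooth $a\ge0$ on $[0,1]\times\mathbb R$, vanishing for $|x|\ge1$, and a smooth $u$ with bounded derivatives, such that*

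$$u_t+\tfrac12a^2u_{xx}+a=0,\qquad u(1,\cdot)=0,\qquad u(0,0)\ge(1-\varepsilon)\sqrt{2/\pi}.$$

*Proof.* Let $\Phi$ be the standard normal distribution function. The martingale $M_t=2\Phi(W_t/\sqrt{1+\varepsilon-t})-1$ solves $dM_t=a_0(t,M_t)\,dW_t$, where

$$a_0(t,x)=\frac{2\Phi'\big(\Phi^{-1}((1+x)/2)\big)}{\sqrt{1+\varepsilon-t}}.$$

Gaussian convolution gives $\mathbb Ea_0(t,M_t)=\sqrt{2/(\pi(1+\varepsilon))}$.

Obtain $a$ by multiplying $a_0$ by a smooth cutoff supported in $(-1,1)$. The diffusion is unchanged until it leaves the interval where the cutoff equals one. As that interval increases to $(-1,1)$, the probability of leaving it by time one tends to zero. For the modified diffusion, set $u(t,x)=\mathbb E[\int_t^1a(t',M_{t'})\,dt'\mid M_t=x]$. Smooth dependence of stochastic flows on their starting point and the backward equation give the remaining properties. □

### A.6 The Lipschitz score

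*Proof of Proposition 6.* Rescale so that $\kappa_2=1$, and use $\eta_t$, $\mathbb E_s$, and $\Theta>0$ as in Section A.4. Fix a small $\varepsilon$, and take $R,G,a,u$ from Lemmas 9 and 10. Constants may depend on these choices.

**Construction.** Put $n=\lfloor(\frac12-2\varepsilon)\log_RT\rfloor$ and $N_j=R^{n-j}\lceil T^\varepsilon\rceil$. Divide the timeline into root blocks of length $N_0$, discarding the $o(T)$ remaining times. Split each block recursively into $R$ equal children, down to level $n$.

For a block $I$ at level $j<n$, with children $J_1,\dots,J_R$, define

$$y^I_c=N_{j+1}^{-3/2}\sum_{t\in J_c}Z_t,\qquad G_I=N_{j+1}^{3/2}G(y^I),\qquad \phi_{J_c}=\partial_cG(y^I).$$

Then $\partial G_I/\partial Z_t=\phi_{J_c}$ for $t\in J_c$. Since $G$ depends only on differences, $\sum_c\phi_{J_c}=0$, and both $G_I$ and $\phi_{J_c}$ depend only on increments in $I$.

Let $I^{(d)}$ be the $d$th ancestor of $I$. Put $b=\lceil\log n\rceil$, and let $I^-$ be $I^{(b)}$, or the root if that ancestor does not exist. Starting with $M_I=0$ at roots, define

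$$w_I=\frac{a(j/n,M_{I^-})}{\sqrt{nv}},\qquad M_J=M_I+w_I\phi_J\ \text{ for children }J\text{ of }I,\qquad F=\sum_Iw_IG_I.\tag{13}$$

The sum is over nonleaf blocks. Increments of $M$ are $O(n^{-1/2})$ and vanish unless $|M_{I^-}|<1$. Hence, on every input,

$$|M_J|\le1+O(b/\sqrt n).\tag{14}$$

**Sensitivity of the weights.** Put $\theta=R^{1/16}$. Let $D$ be differentiation in a fixed direction. Suppose $|D^p\phi_J|\le C\gamma_A^p$ whenever $J$ is a child of $A$ and $1\le p\le4$. For large $n$, we claim

$$|D^pM_I|\le\frac C{\sqrt n}\max_{d\ge1}(\theta^d\gamma_{I^{(d)}})^p,\qquad |D^pw_I|\le\frac Cn\max_{d>b}(\theta^d\gamma_{I^{(d)}})^p.\tag{15}$$

Empty maxima are zero. Let $\lambda_I=\max_{d\ge1}\theta^d\gamma_{I^{(d)}}$, so that $\lambda_J=\theta\max(\lambda_I,\gamma_I)$ for a child $J$. Assume $|D^pM_A|\le C_1n^{-1/2}\lambda_A^p$ for $A=I$ and its ancestors. When $n\ge C_1^2$, the chain and product rules give $|D^p(w_I\phi_J)|\le C_2n^{-1/2}\lambda_J^p$, with $C_2$ independent of $C_1$. The induction closes with $C_1=C_2/(1-\theta^{-1})$. The bound on $w_I$ then follows from the chain rule.

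**Lipschitz constant.** For $D=\partial/\partial Z_t$, take $\gamma_A=|A|^{-3/2}\mathbf 1[t\in A]$. The sum $\sum_Iw_IDG_I$ equals $M$ at the leaf containing $t$. Since $|G_I|\le C|I|^{3/2}$, the remaining terms satisfy

$$\sum_I|Dw_I||G_I|\le\frac Cn\sum_{A\ni t}\sum_{d>b}R^d\theta^dR^{-3d/2}=o(1).$$

By (14), $F$ is globally $(1+o(1))$-Lipschitz for $\rho_T$.

**Change of the mean.** For $D_i=\partial/\partial\eta_i$, take $\gamma_A=|A|^{-1/2}\mathbf 1[i\in A]$. We also have $|D_i^pG_I|\le C|I|^{(3-p)/2}\mathbf 1[i\in I]$ for $1\le p\le4$. For $p=3,4$, it follows that

$$\sum_i\|D_i^p(w_IG_I)-w_ID_i^pG_I\|_\infty\le Cn^{-1}|I|^{(5-p)/2}.\tag{16}$$

Indeed, a term differentiating both factors requires $i\in I$ and is $O(n^{-1}|I|^{(3-p)/2})$. The term differentiating only $w_I$ has sum at most

$$Cn^{-1}|I|^{3/2}\sum_{d\ge1}\theta^{dp}(R^d|I|)^{1-p/2},$$

and this geometric series converges.

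Summing (16) over blocks gives $O(T)$ for $p=3$. For $p=4$, together with the bound on $D_i^4G_I$, it gives $\sum_i\|D_i^4F\|_\infty=o(T)$. The laws $\mu,\nu$ agree through their second moments, so Taylor expansion in each increment yields

$$\frac d{ds}\mathbb E_sF=\frac\Theta6\sum_I|I|\,\mathbb E_s[w_I\Gamma_I]+O(T),\qquad \Gamma_I=\frac1{|I|}\sum_{i\in I}D_i^3G_I.\tag{17}$$

The variable $\Gamma_I$ is a Riemann sum for $R^{-1}\int_0^R\mathcal D_t^3G(y^I)\,dt$. Put $V_I=R^{-1}\sum_c\phi_{J_c}^2$. Both variables are bounded and depend only on increments in $I$. For fixed $s$, the central limit theorem gives $\mathbb E_s\Gamma_I\to g$ and $\mathbb E_sV_I\to v$. The convergence is uniform over blocks because their lengths are at least $T^\varepsilon$.

**Decoupling the scales.** Resample the increments in $I$ independently. The resulting uniform change $\Delta$ in the path has mean $O(|I|^{1/2})$ by Doob's inequality. Apply (15) along the segment joining the two paths, with $\gamma_A=\Delta|A|^{-1/2}$. The expected changes in $M_I$ and $M_{I^-}$ are $O(n^{-1/2})$. Their resampled values are independent of the original $(\Gamma_I,V_I)$. Thus any bounded Lipschitz function of $(M_I,M_{I^-})$ has covariance $O(n^{-1/2})$ with $\Gamma_I$ and with $V_I$.

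Choose a uniform root-to-leaf chain $I_0\supset\dots\supset I_n$. Let $\bar{\mathbb E}$ average over this chain and the walk, and write $M_j=M_{I_j}$. Expand $u$ along the chain. The term linear in $M_{j+1}-M_j$ vanishes because sibling slopes sum to zero. Using the covariance bound and $|M_{I^-}-M_I|=O(b/\sqrt n)$, we obtain

$$\begin{aligned}\bar{\mathbb E}\big[u(\tfrac{j+1}n,M_{j+1})-u(\tfrac jn,M_j)\big]&=\tfrac1n\bar{\mathbb E}\big[(u_t+\tfrac12a^2u_{xx})(\tfrac jn,M_j)\big]+o(1/n)\\&=-\tfrac1n\bar{\mathbb E}\,a(\tfrac jn,M_j)+o(1/n),\end{aligned}$$

uniformly in $j$. Telescoping gives $n^{-1}\sum_{j<n}\bar{\mathbb E}a(j/n,M_j)\to u(0,0)$.

Apply the covariance bound again in (17), and integrate over $s$ by dominated convergence. Lemmas 9 and 10 give

$$\mathbb EF(Z')-\mathbb EF(Z)\sim\frac\Theta6\,T\sqrt{\frac{ng^2}v}\;u(0,0)\ge(1-O(\varepsilon))\Psi_T,$$

where the constant in $O(\varepsilon)$ is absolute.

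**Concentration.** Different roots contribute independent terms to $F$. Each is bounded by $C\sum_jR^jN_j^{3/2}=O(N_0^{3/2})$. Hence $\operatorname{Var}F\le CTN_0^2=o(T^2)$ under either walk. Divide $F$ by its $1+o(1)$ Lipschitz bound, and take $\tau_T$ to be the midpoint of its two means. Chebyshev's inequality proves the proposition after decreasing $\varepsilon$. □

### A.7 Proofs of the classification theorems

Fix a small $\varepsilon'>0$. Let $r_{\min}$ and $r_{\max}$ be the extreme rates over all lines of both sources, and put

$$T_-=\lfloor(1-\varepsilon')K/r_{\max}\rfloor,\qquad T_+=\lceil(1+\varepsilon')K/r_{\min}\rceil.$$

By the ergodic theorem, every $K$th spike lies in $(T_-,T_+]$ with probability tending to one. Let $N,N'$ be the cumulative counts of the full streams. A sample's counts are these counts capped at $K$. On the event just described, the sample therefore determines $N$ through time $T_-$, and (1) gives

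$$d(x,x')\le\rho_{T_+}(N,N').\tag{18}$$

*Proof of Theorem 2.* **Attacks.** Take $T=T_+$. We always have $\rho_T(N,N')\le LT^2$. If the rates agree, the independent coupling has expected cost $O(T^{3/2})$.

If the second cumulant rates also agree but the third differ, glue the two couplings of Theorem 4 to that of Proposition 5. This gives $\mathbb E\min(\rho_T,T\log T)=O(T\sqrt{\log T})$. If all three rates agree, couple both sources to the same matched walk, obtaining $\mathbb E\rho_T=O(T)$.

In each case, Markov's inequality and (18) give $\Pr[d(x,x')>2B_K]\to0$ when $B_K/b_K\to\infty$. Lemma 1(b) gives the upper bound, and a constant classifier attains one half.

**Certificates.** Take $T=T_-$. In each case we threshold a 1-Lipschitz score.

If line $\ell$ has different rates, use $\sum_{t\le T}n^x_\ell(t)$. After division by $T^2$, it converges in probability to half the rate. The margin has order $K^2$.

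For the next two cases, choose $\xi$ with $\|\xi\|_\infty=1$ such that the differing cumulant tensors have different values on $\xi^{\otimes2}$ or $\xi^{\otimes3}$, respectively. Such a vector exists by polarization. The map from $x$ to the scalar path $z_t=\xi\cdot(n^x(t)-t\kappa_1)$ is 1-Lipschitz from $d$ to $\rho_T$. By Theorem 4, a 1-Lipschitz score of this path is within $O(T)$, in probability, of its value on a scalar matched walk. It suffices to obtain margins much larger than $T$ for those walks.

If the second rates differ, choose integers $h\to\infty$ with $h=o(T)$ and $B_K=o(T\sqrt h)$. On each block of length $2h$, take the absolute difference between the sums of $z_t$ over its two halves. Add these values over blocks. This score is 1-Lipschitz. For a walk, its summands are independent and have variance $O(h^3)$. By the central limit theorem, their mean is asymptotic to a positive universal constant times $h^{3/2}\sqrt{\xi^\top\kappa_2\xi}$. The number of blocks diverges, so the margin has order $T\sqrt h$ with probability tending to one.

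If the third rates are the first to differ, Proposition 6 gives a margin of order $T\sqrt{\log T}$.

Finally, distinct stationary sources assign different probabilities to some pattern on $q$ consecutive bins. Count its occurrences in the first $T$ bins. A unit move changes this count by at most $q+1$, so division by $q+1$ gives a 1-Lipschitz score. The ergodic theorem gives a margin of order $K$. Lemma 1(a) completes all four cases. □

*Proof of Theorem 3.* Here $T_\pm\sim(1\pm\varepsilon')K/\kappa_1$, so $\Psi_{T_\pm}/2\sim(1\pm\varepsilon')B_K^*$. Proposition 6 and Theorem 4, applied at $T_-$ with sufficiently small tolerances, give the certificate below the threshold.

For the converse, take $T=T_+$. Theorem 4 and Proposition 5 provide a coupling for which

$$U_T=\min\{\rho_T(N,N'),\,T\log T\}/\Psi_T$$

satisfies $\limsup\mathbb EU_T\le1$. Proposition 6, transferred to the two sources by Theorem 4, separates their scores by $(1-\varepsilon'')\Psi_T$ with probability tending to one, for every $\varepsilon''>0$. This statement depends only on the marginals. Since the score is 1-Lipschitz, it implies $\Pr[U_T\ge1-\varepsilon'']\to1$ under our coupling.

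Consequently $\mathbb E(1-U_T)_+\to0$, and

$$\mathbb E|U_T-1|=\mathbb EU_T-1+2\,\mathbb E(1-U_T)_+\longrightarrow0.$$

Because $T\log T/\Psi_T\to\infty$, it follows that $\rho_T(N,N')/\Psi_T\to1$ in probability. Choose $\varepsilon'<\varepsilon$. By (18), $d(x,x')\le2(1+\varepsilon)B_K^*$ with probability tending to one. Lemma 1(b) gives $\mathrm{Acc}_K(B_K)\to1/2$. □
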